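\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}

\title{Stationary Singular Stochastic Control of Reversible Diffusions on Finite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize the expected long run average cost of a singularly controlled, nondegenerate, reversible diffusion on a finite metric graph. The running cost is continuous and nonnegative, and control is bought at positive unit prices depending on the edge and the direction. On unbounded edges we impose a growth condition on the data and a transversality condition on the policies. When Alvarez's unimodality conditions hold on each edge, we construct an optimal policy determined by finitely many points. Its reflection points inside edges satisfy the same first order conditions as on the line, but it may keep the state circulating. On a tree, reflection at the boundary of a fixed region is optimal without any unimodality. On every graph with a cycle this fails for some running cost. For driftless diffusions with equal branching probabilities and a common price, the best region costs at most $\beta$ times the optimum, where $\beta$ is the largest size of a minimal cut. On each compact graph this factor is sharp when lengths, volatility and running cost may vary.
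\end{abstract}

\noindent{\bf Keywords:} ergodic singular control, optimal reflection, diffusions on metric graphs.

\noindent{\bf JEL Subject Classification:} C61, C44.

\noindent{\bf AMS Subject Classification:} 93E20, 60J60, 35R02.

\section{Introduction}

In models of harvesting, storage and cash management with proportional adjustment costs, the standard long run policy is to choose an interval and to intervene only as much as is needed to keep the state inside it. Alvarez \cite{Al} determined the best such interval for a general linear diffusion with drift $\mu$, running cost $c$ and unit prices $q_u,q_d$. He assumed that $\pi_1=c+q_d\mu$ and $\pi_2=c-q_u\mu$ are unimodal and tend to infinity at $+\infty$ and $-\infty$, respectively. He proved that there is then a unique best pair of boundaries $(a^*,b^*)$, and that its cost is
\begin{equation}\label{alv}
\lambda^*=\pi_2(a^*)=\pi_1(b^*).
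\end{equation}
Many one-dimensional systems, however, do not evolve on an interval. Examples are motion in a system of channels and the slow motion of a randomly perturbed Hamiltonian system, which are described by diffusions on graphs (cf.\ \cite{FW}). On a graph it is not clear that a good policy should confine the state at all.

The purpose of this study is to extend the theorem of \cite{Al} to reversible diffusions on finite networks, and to find out on which networks confinement is optimal. Throughout, the growth condition of \cite{Al} is imposed on unbounded edges. Optimality refers to all policies satisfying a transversality condition, which is void on compact networks. There are three results.
\begin{enumerate}
\item On any finite network the value is given by a free boundary problem. If $\pi_1$ and $\pi_2$ are unimodal on each edge, there is an optimal policy determined by finitely many points, and its reflection points inside edges satisfy \eqref{alv} (Theorem \ref{main}). A reflection point may be crossed from behind, and the state may be moved across a whole segment at once.
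\item On a tree, reflection at the boundary of a fixed region is optimal for every continuous running cost $c\ge0$ satisfying the growth condition (Theorem \ref{tree}). No network with a cycle has this property, whatever the diffusion and the prices (Theorem \ref{cycle}).
\item Without drift, and with equal branching probabilities and prices, confinement multiplies the optimal cost by at most the largest size $\beta$ of a minimal cut (Theorem \ref{tree}). For each compact graph, $\beta$ is the exact worst case over edge lengths, volatilities and running costs (Theorem \ref{sharp}).
\end{enumerate}
For the network consisting of the single edge $\mathbb R$ we recover the unique optimal pair of \cite{Al}.

The closest earlier results concern intervals. \cite{Ka} solves the Brownian problem, and \cite{JZ} treats general diffusions with state-dependent prices under conditions of unimodal type. \cite{KXYZ} proves the optimality of two-sided reflection for a class of diffusions on a half-line. \cite{CMO} shows that the pair of \cite{Al} is optimal among controls of finite variation when $c$ also grows at least linearly. For one-sided control without running cost, \cite{Sa} shows that the best barrier is optimal without unimodality. In higher dimensions, \cite{CHT} optimizes over normally reflecting domains, and \cite{CCF} studies a controlled scalar state influenced by uncontrolled factors. On networks, optimal stopping and the control of drift and dispersion are studied in \cite{KY,LMS}, and ergodic drift control in \cite{ADLT}. We are not aware of an earlier solution of the ergodic singular control problem on a network.

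Several of our tools come from elsewhere. Policies are defined by a singular martingale problem, as in \cite{KS}. The free boundary problem is solved by a Markov chain approximation in the spirit of \cite{KD}, together with the vanishing discount argument for finite decision processes (cf.\ \cite{Pu}). The passage from a density to its level sets is the coarea argument for Cheeger type ratios (cf.\ \cite{St}). Bounding a gradient by superposing electrical dipoles is an idea used in oblivious routing (cf.\ \cite{KM}). Boundaries that trigger a jump are known from nonconvex singular control (cf.\ \cite{DFM}).

Section 2 formulates and solves the problem. Section 3 contains two explicit examples. Section 4 studies the loss from confinement in the presence of cycles, and Section 5 concludes.

\section{The Stationary Singular Control Problem on a Network}

A \emph{network} $G$ is a connected space made of finitely many \emph{edges}. Each edge is a nondegenerate closed interval of $\mathbb R$, possibly unbounded, and its finite ends are glued to \emph{vertices}. Loops are excluded, since a loop can be split by an extra vertex. A \emph{tree} is a network without cycles.

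Each edge carries continuous functions $\mu$, $\sigma>0$ and $c\ge0$, and constants $q_u,q_d>0$, the unit prices of increasing and decreasing its coordinate. The data of different edges need not agree at a vertex, and the edge is usually omitted from the notation. On each edge put
\[
\A=\frac12\sigma^2(x)\frac{d^2}{dx^2}+\mu(x)\frac{d}{dx},\qquad
S'(x)=\exp\Big(-\int^x\frac{2\mu(y)}{\sigma^2(y)}dy\Big),\qquad
m'(x)=\frac{2}{\sigma^2(x)S'(x)},
\]
with a fixed choice of the constant of integration. Then $(f'/S')'=(\A f)m'$ and $(1/S')'=\mu m'$.

There are two directions at an interior point of an edge, and one for each incident edge at a vertex. For a direction $\nu$ at $x$, let $\partial_\nu f(x)$ be the one-sided derivative and $S'_\nu$ the scale density of the corresponding edge. Let $q(\nu)$ and $\bar q(\nu)$ be the prices of pushing along and against $\nu$ on that edge. Define
\[
(\K f)(x)=\sum_\nu\frac{\partial_\nu f(x)}{S'_\nu(x)}.
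\]
The uncontrolled process has generator $\A$ with the condition $\K f=0$ at the vertices. It is reversible with respect to $m$, and its branching probabilities at a vertex are proportional to $1/S'_\nu$. On a tree any positive branching probabilities can be obtained in this way, by fixing the constants in $S'$ successively from a root.

Let $d(x,y)$ be the least cost of moving from $x$ to $y$ along a path at the given prices. A \emph{policy} consists of the following adapted processes on some filtered probability space:
\begin{itemize}
\item a c\`adl\`ag process $X$ in $G$ with $X_{0-}=x$, which spends zero time at the vertices and satisfies $\sum_{s\le t}d(X_{s-},X_s)<\infty$;
\item continuous nondecreasing processes $U^e,D^e$ for each edge $e$ and $\ell^w$ for each vertex $w$, which start from zero and increase only when $X\in e$ and $X=w$, respectively.
\end{itemize}
We require that
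\begin{align}
f(X_t)&-f(x)-\int_0^t(\A f)(X_s)ds-\sum_w(\K f)(w)\ell^w_t\nonumber\\
&-\sum_e\int_0^tf_e'(X_s)\,d(U^e_s-D^e_s)-\sum_{s\le t}\big(f(X_s)-f(X_{s-})\big)\label{mp}
\end{align}
be a local martingale for every continuous $f$ whose restriction $f_e$ to each edge is $C^2$. The expenditure on control is
\[
\Gamma_T=\sum_e(q_u^eU_T^e+q_d^eD_T^e)+\sum_{s\le T}d(X_{s-},X_s).
\]
Write $|x|$ for the distance from a fixed point of $G$. A policy is \emph{admissible} if
\begin{equation}\label{adm}
\E\sup_{t\le T}|X_t|<\infty\quad\text{for all }T,\qquad\liminf_{T\to\infty}\frac{\E|X_T|}{T}=0.
\end{equation}
The problem is to minimize over admissible policies the average cost
\begin{equation}\label{J}
J=\limsup_{T\to\infty}\frac1T\,\E\Big[\int_0^Tc(X_s)ds+\Gamma_T\Big].
\end{equation}

\begin{remark}
If $G=\mathbb R$, It\^o's formula shows that every nonexploding solution of $dX=\mu(X)dt+\sigma(X)dW+dU-dD$ defines a policy, and \eqref{J} is the criterion of \cite{Al}. Suppose also that $\mu,\sigma$ grow at most linearly and $c$ at least linearly. Then \eqref{adm} holds for every such policy with $J<\infty$. The first condition follows from the Burkholder--Davis--Gundy and Gronwall inequalities, and the second from $\int_0^T\E|X_t|dt=O(T)$.
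\end{remark}

On each edge let $\pi_1=c+q_d\mu$ and $\pi_2=c-q_u\mu$. The two conditions of \cite{Al}, imposed edge by edge, read as follows.
\begin{itemize}
\item[(i)] On each edge, each of $\pi_1,\pi_2$ is first strictly decreasing and then strictly increasing. Either branch may be absent.
\item[(ii)] On each edge unbounded above, $\pi_1(x)\to\infty$ as $x\to\infty$. On each edge unbounded below, $\pi_2(x)\to\infty$ as $x\to-\infty$.
\end{itemize}
Each statement will say which of them it uses.

We first describe the policies to be used. Take a finite set of \emph{nodes} containing the vertices, and call the open intervals into which they divide the edges \emph{cells}. At each node give the directions weights $p_\nu\ge0$, not all zero, with weight zero for unbounded cells. There is a continuous strong Markov process which has generator $\A$ on the cells, spends zero time at the nodes and branches according to these weights. It has a local time $\ell^x$ at each node, and
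\begin{equation}\label{FS}
f(X_t)-\int_0^t(\A f)(X_s)ds-\sum_x\Big(\sum_\nu p_\nu\partial_\nu f(x)\Big)\ell_t^x
\end{equation}
is a local martingale for every continuous $f$ that is $C^2$ on each closed cell. See \cite{FW,FS}; a change of scale and time reduces the construction to Walsh's Brownian motion near each node.

A \emph{threshold policy} applies one of three rules at each node.
\begin{itemize}
\item[(P)] \emph{Passage.} A proper, possibly empty, subset of the directions is blocked. The other directions are open and have weights $1/S'_\nu(x)$. The controller pushes against each blocked $\nu$ by the amount $\ell^x/S'_\nu(x)$.
\item[(G)] \emph{Gate.} One direction $\nu$ is open and has weight $1$. The controller pushes along $\nu$ by the amount $\ell^x$. Thus the state is reflected on one side of $x$, but it may arrive from the other sides and pass through.
\item[(T)] \emph{Transport.} On arrival the state is moved to a specified node $y$ of type (P) or (G).
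\end{itemize}
No direction into an unbounded cell is open, and at time zero the state is moved to a node of type (P) or (G). Transports do not accumulate, because each is followed by a continuous passage between two distinct points of a fixed finite set. Comparison of \eqref{FS} with \eqref{mp} shows that these rules define a policy. It is admissible since $X$ is bounded.

A \emph{region} is a bounded connected set $R\subset G$ with $m(R)>0$. Its intersection with an edge consists of at most two intervals, each of which may reduce to a vertex. The lower end $a$ of such an interval is a \emph{lower barrier} of $R$, unless the interval contains the lower end of the edge. \emph{Upper barriers} $b$ are defined in the same way. Put
\begin{equation}\label{C}
B(R)=\sum_a\frac{q_u}{S'(a)}+\sum_b\frac{q_d}{S'(b)},\qquad
C(R)=\frac{1}{m(R)}\Big[\int_Rc\,dm+B(R)\Big].
\end{equation}
Cutting $G$ at the barriers turns $R$ into a compact network $\hat R$. \emph{Reflection in $R$} is the diffusion on $\hat R$ with weights $1/S'_\nu$, viewed as a process in $G$. It is an admissible policy, in which each barrier pushes inwards by its local time divided by $S'$. For an interval of the line, \eqref{C} is the formula of \cite[Lemma 2.1]{Al}.

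\begin{lemma}\label{cost}
(A) Consider a threshold policy and a continuous function $v$. Suppose that $v$ is $C^2$ and satisfies $\A v+c=\lambda$ on the closure of every cell entered by an open direction. Suppose also that
\[
\sum_{\nu\ \mathrm{open}}\frac{\partial_\nu v(x)}{S'_\nu(x)}+\sum_{\nu\ \mathrm{blocked}}\frac{\bar q(\nu)}{S'_\nu(x)}=0,\qquad
\partial_\nu v(x)=-q(\nu),\qquad v(x)-v(y)=d(x,y)
\]
at nodes of type (P), (G) and (T), respectively. Then $J=\lambda$.

(B) Reflection in a region $R$ has average cost $C(R)$.
\end{lemma}

\begin{proof}
(A) The node conditions say that each node term in \eqref{FS}, and each jump of $v(X)$ after time zero, is the negative of the corresponding expenditure. Hence
\[
v(X_t)+\int_0^tc(X_s)ds+\Gamma_t-\lambda t
\]
is a local martingale. Since $v(X)$ is bounded, localization and monotone convergence show that the expected cost up to time $T$ is $\lambda T+O(1)$.

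(B) On $\hat R$ we solve $\A v+c=\lambda$, subject to the following condition at each vertex of $\hat R$: the sum $\sum_\nu\partial_\nu v/S'_\nu$ is the negative of that vertex's contribution to $B(R)$. This is a linear system for the vertex values of $v$, and its matrix is the weighted Laplacian of a connected graph. It is therefore solvable if and only if the sum of its equations holds. That sum is $\int_R(\lambda-c)dm=B(R)$. So there is a solution for $\lambda=C(R)$, and the argument of (A) applies.
\end{proof}

We next state the free boundary problem. We seek a constant $\lambda$ and a continuous function $v$ on $G$. On each edge $v'$ is to be Lipschitz, and constant near any infinite end. The conditions are
\begin{align}
&-q_u\le v'\le q_d,\quad \A v+c\ge\lambda\ \text{ a.e.},\quad \K v\ge0\ \text{ at the vertices},\label{fb1}\\
&\A v+c=\lambda\quad\text{wherever }-q_u<v'<q_d,\label{fb2}\\
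&\K v=0\quad\text{at each vertex where }\partial_\nu v>-q(\nu)\text{ for all }\nu.\label{fb3}
\end{align}
The inequalities alone give a lower bound.

\begin{lemma}\label{ver}
If such a function $v$ satisfies \eqref{fb1}, then $J\ge\lambda$ for every admissible policy.
\end{lemma}

\begin{proof}
On an edge, $u=v'$ satisfies $u'\ge F$ a.e., where $F=2(\lambda-c-\mu u)/\sigma^2$ is continuous. Extend $u$ affinely beyond each finite end, with slope equal to the value of $F$ there, and mollify. The mollified functions converge uniformly to $u$ and agree with $u$ near infinite ends. Their derivatives are at least $F-o(1)$, uniformly on bounded sets.

Adding fixed smooth functions of compact support, with coefficients $o(1)$, we restore the values of $u$ at the finite ends and its integral over each bounded edge. Integration then gives, for every $\varepsilon>0$, a Lipschitz function $f$ on $G$ which is $C^2$ on each edge and satisfies
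\[
\A f+c\ge\lambda-\varepsilon,\qquad-(1+\varepsilon)q_u\le f'\le(1+\varepsilon)q_d,\qquad\K f\ge0 .
\]
In particular $f(y)-f(x)\ge-(1+\varepsilon)d(x,y)$. If $(\tau_k)$ localizes \eqref{mp}, then
\[
(\lambda-\varepsilon)\E[T\wedge\tau_k]\le(1+\varepsilon)\E\Big[\int_0^Tc(X_s)ds+\Gamma_T\Big]+\E f(X_{T\wedge\tau_k})-f(x).
\]
Let $k\to\infty$, using the first part of \eqref{adm}. Then divide by $T$ and use the second part. This gives $\lambda-\varepsilon\le(1+\varepsilon)J$, and $\varepsilon$ is arbitrary.
\end{proof}

To construct a solution we first allow gates only at prescribed points. Assume (ii). Fix a nondegenerate compact interval $[y_0,z_0]$ in the interior of an edge and let $\Lambda=C([y_0,z_0])$. Cut off each infinite end so far out that $\pi_1\ge\Lambda$ on a removed upper end and $\pi_2\ge\Lambda$ on a removed lower end. Do this so that the remaining compact network $G_0$ contains $[y_0,z_0]$. A \emph{mesh} is a finite set of nodes in $G_0$ containing the vertices, the cut ends, $y_0$ and $z_0$.

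\begin{lemma}\label{mesh}
Assume (ii). For every mesh there are $\lambda\in[0,\Lambda]$ and a continuous function $v$ on $G_0$ with the following properties. On each closed cell $v$ is $C^2$ and $\A v+c=\lambda$. At each cut end $\partial_\nu v=-q(\nu)$ for the inward direction. At every other node
\begin{equation}\label{node}
\min\Big\{(\K v)(x),\ \min_\nu\big(\partial_\nu v(x)+q(\nu)\big)\Big\}=0.
\end{equation}
Moreover, $\lambda$ is the cost of a threshold policy which intervenes, after time zero, only at gates.
\end{lemma}

\begin{proof}
Given $\lambda$ and the nodal values of $v$, the equation $\A v+c=\lambda$ determines $v$ on the cells. If the cell in direction $\nu$ from $x$ ends at $y$, put $s_\nu=|S(y)-S(x)|$. Integrating twice,
\[
\frac{\partial_\nu v(x)}{S'_\nu(x)}=\frac{v(y)-v(x)}{s_\nu}+\int_{\text{cell}}\frac{|S(y)-S(t)|}{s_\nu}\,(c(t)-\lambda)\,m(dt).
\]
Thus $\lambda$ has a negative coefficient in each expression occurring in the node conditions. Divide each expression by the absolute value of this coefficient. The conditions become
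\begin{equation}\label{mdp}
\lambda=\min_j\Big\{\sum_yr_j(x,y)\big(v(y)-v(x)\big)+k_j(x)\Big\},
\end{equation}
with $r_j,k_j\ge0$. Here $j$ ranges over unblocked passage and the gates at $x$; at a cut end only the inward gate is available.

For $\alpha>0$ replace the left side of \eqref{mdp} by $\alpha v(x)$. After adding $\theta v(x)$ to both sides, with $\theta\ge\max_{j,x}\sum_yr_j(x,y)$, and dividing by $\alpha+\theta$, we have a fixed point equation for a contraction. Its solution satisfies $0\le\alpha v_\alpha\le\max_{j,x}k_j(x)$. The gate $j$ from $x$ towards a neighbor $y$ gives
\[
v_\alpha(x)-v_\alpha(y)\le k_j(x)/r_j(x,y).
\]
Since $G_0$ is connected, the oscillation of $v_\alpha$ is bounded uniformly in $\alpha$. Along a sequence $\alpha\downarrow0$, the pair $(\alpha v_\alpha(y_0),\,v_\alpha-v_\alpha(y_0))$ converges to a solution of \eqref{mdp} with $\lambda\ge0$.

By \eqref{node}, $v'$ can only jump upwards inside an edge, and $v'(y_0+)\ge-q_u$, $v'(z_0-)\le q_d$. Hence
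\[
\int_{y_0}^{z_0}(\lambda-c)\,dm\le\frac{q_d}{S'(z_0)}+\frac{q_u}{S'(y_0)},
\]
that is, $\lambda\le\Lambda$. Finally, choose at each node a rule attaining the minimum and apply Lemma \ref{cost}(A).
\end{proof}

Our first main result holds on an arbitrary network.

\begin{theorem}\label{main}
Assume (ii).

(A) The problem \eqref{fb1}--\eqref{fb3} has a solution $(\lambda^*,v)$ such that $\lambda^*$ is the infimum of $J$ over admissible policies, for every initial state. This value is approached by policies with finitely many gates.

(B) Suppose that the equations $\pi_1=\lambda^*$ and $\pi_2=\lambda^*$ have finitely many solutions on each edge, as is the case under (i). Then there is an optimal threshold policy which blocks directions only at vertices. Its upward gates $a$ and downward gates $b$ in the interiors of edges satisfy
\begin{equation}\label{foc}
\pi_2(a)=\lambda^*=\pi_1(b).
\end{equation}
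Under (i), the interior of each edge contains at most one gate of each kind. The upward gate lies on the decreasing branch of $\pi_2$, and the downward gate on the increasing branch of $\pi_1$.
\end{theorem}

\begin{proof}
(A) Take meshes whose cells in $G_0$ have length at most $1/n$, and let $(\lambda_n,v_n)$ be given by Lemma \ref{mesh}. On a cell $(y,z)$ we have $v_n'(y+)\ge-q_u$ and $v_n'(z-)\le q_d$. The derivative $(v_n'/S')'=(\lambda_n-c)m'$ is bounded uniformly in $n$. Therefore
\begin{equation}\label{near}
-q_u-O(1/n)\le v_n'\le q_d+O(1/n)\quad\text{on }G_0,
\end{equation}
and $v_n''$ is uniformly bounded on the cells.

Suppose that $v_n'$ jumps at an interior point $x$ of an edge. By \eqref{node}, either $v_n'(x-)<v_n'(x+)=-q_u$ or $q_d=v_n'(x-)<v_n'(x+)$. In both cases the truncation $(v_n'\vee(-q_u))\wedge q_d$ does not jump. These truncations are thus uniformly Lipschitz on each edge of $G_0$.

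Normalize $v_n(y_0)=0$. By \eqref{near} and the Arzel\`a--Ascoli theorem, along a subsequence $\lambda_n\to\lambda^*\le\Lambda$, while $v_n\to v$ and $v_n'\to v'$ uniformly on each edge of $G_0$. The limit $v'$ is Lipschitz and takes values in $[-q_u,q_d]$.

On an edge let $P$ be a primitive of $(c-\lambda^*)m'$, and put
\[
g=v'/S'+P .
\]
The corresponding function built from $(\lambda_n,v_n)$ is a nondecreasing step function. For large $n$ it has no steps in a given compact interval on which $-q_u<v'<q_d$. So $g$ is nondecreasing, and it is locally constant where $-q_u<v'<q_d$. Since $g'=(\A v+c-\lambda^*)m'$ a.e., this proves the edge conditions on $G_0$. The vertex conditions follow by passing to the limit in \eqref{node}.

At an upper cut end $v'=q_d$, and at a lower cut end $v'=-q_u$. Extend $v$ affinely. On the removed ends $\A v+c$ then equals $\pi_1$ or $\pi_2$, which is at least $\Lambda\ge\lambda^*$. Hence $(\lambda^*,v)$ solves \eqref{fb1}--\eqref{fb3} on $G$. Lemma \ref{ver} gives $J\ge\lambda^*$ for all admissible policies, and the policies of Lemma \ref{mesh} have costs $\lambda_n\to\lambda^*$.

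(B) On each edge put $P_1=P+q_d/S'$ and $P_2=P-q_u/S'$. Then
\begin{equation}\label{P}
P_i'=(\pi_i-\lambda^*)m',\qquad P_2\le g\le P_1 .
\end{equation}
Moreover $g=P_2$ exactly where $v'=-q_u$, and $g=P_1$ exactly where $v'=q_d$.

We claim that $\{-q_u<v'<q_d\}$ has finitely many components on each edge. They all lie in $G_0$, and at most two of them contain an end of the edge. If $v'$ takes the same extreme value at both ends of a component, then $P_1$ or $P_2$ has equal values there, because $g$ is constant. By Rolle's theorem the component contains a zero of $\pi_1-\lambda^*$ or $\pi_2-\lambda^*$, and there are finitely many of these. If $v'$ takes different extreme values at the two ends, the length of the component is bounded below, since $v'$ is Lipschitz. This proves the claim.

Take as nodes the vertices and the ends of these components. Each cell is either \emph{idle}, meaning that $-q_u<v'<q_d$ on it, or \emph{active}, meaning that $v'$ is identically $-q_u$ or identically $q_d$. Call a direction $\nu$ at a node $x$ \emph{descending} if $\partial_\nu v(x)=-q(\nu)$. Every node that is not a vertex has a descending direction. Unbounded cells are active, and directions into them are not descending. Assign the rules as follows.
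\begin{itemize}
\item If a descending direction at $x$ enters an active cell, cross that cell, and repeat for as long as possible. Each crossing strictly lowers $v$, so the procedure ends at some node $y$. Transport $x$ to $y$. The path costs $v(x)-v(y)$, and no path costs less by \eqref{fb1}. Thus $d(x,y)=v(x)-v(y)$.
\item Otherwise, if $x$ has a descending direction, put a gate in that direction. It opens into an idle cell.
\item Otherwise $x$ is a vertex, and $\K v(x)=0$ by \eqref{fb3}. Each direction into an active cell has $\partial_\nu v(x)=\bar q(\nu)>0$. Block these directions. Since $\K v(x)=0$, at least one direction remains open.
\end{itemize}
Only idle cells are entered, and the conditions of Lemma \ref{cost}(A) hold. Hence this policy has cost $\lambda^*$.

Let $a$ be an upward gate inside an edge. Then $g(a)=P_2(a)$. Also $g\le g(a)$ in a neighborhood of $a$, because $g$ is nondecreasing and is constant just to the right of $a$. By \eqref{P}, $a$ is a local maximum of $P_2$. Hence $\pi_2-\lambda^*$ changes sign at $a$ from positive to negative. Under (i) this happens at most once on an edge, and on the decreasing branch. In the same way a downward gate is a local minimum of $P_1$, which gives the remaining assertions.
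\end{proof}

Theorem \ref{main} shows that the local rule \eqref{alv} for placing a reflection point does not depend on the shape of the network. Whether the reflection points enclose a region does depend on it. To measure this dependence, let
\[
\bar\lambda=\inf\{C(R):R\text{ is a region}\}.
\]
A \emph{minimal cut} is a finite set of interior points of edges whose removal leaves exactly two connected pieces, with each removed point adjacent to both pieces. Let $\beta=\beta(G)$ be the largest size of a minimal cut. Then $\beta=1$ exactly for trees, and $\beta=2$ for a ring. If $G$ has a cycle, $\beta$ is the size of its largest bond in the sense of graph theory. Finally, let $\varrho\in[1,\infty]$ be the ratio of the supremum to the infimum of $q(\nu)/S'_\nu(x)$ over all points and directions.

\begin{theorem}\label{tree}
Assume (ii).

(A) If $G$ is a tree, there is a region $R^*$ with $C(R^*)=\lambda^*$. Reflection in $R^*$ is therefore optimal among all admissible policies. The barriers of any optimal region that lie in the interiors of edges satisfy \eqref{foc}. If (i) also holds, there are finitely many optimal regions, and for $G=\mathbb R$ there is exactly one optimal pair of barriers.

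(B) On any network with $\varrho<\infty$,
\begin{equation}\label{bound}
\lambda^*\le\bar\lambda\le\big(1+(\beta-1)\varrho\big)\lambda^*.
\end{equation}
In particular, $\bar\lambda\le\beta\lambda^*$ if $\mu\equiv0$, $S'\equiv1$ and all prices are equal.
\end{theorem}

\begin{proof}
The inequality $\lambda^*\le\bar\lambda$ follows from Lemma \ref{cost}(B) and Theorem \ref{main}(A). Put $\gamma=1$ if $G$ is a tree and $\gamma=1+(\beta-1)\varrho$ otherwise. Let $(\lambda,v)$ and its policy be as in Lemma \ref{mesh}. We show in three steps that
\begin{equation}\label{claim}
C(R)\le\gamma\lambda\quad\text{for some region }R\subset G_0 .
\end{equation}

\emph{Step 1: a stationary density.} Consider the Markov chain on the mesh that crosses the cell in each open direction $\nu$ at rate $1/s_\nu$. Let $\eta$ be an invariant probability. Define $h\ge0$ on $G_0$ to be affine in $S$ on each cell. Its limit at a node $x$ is $\eta(x)$ along open directions and $0$ along the others. Set $h(x)=\eta(x)$ at passage nodes and $h(x)=0$ at gates.

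The balance equations for $\eta$ say that $\K h=0$ at every node, the derivatives being taken inside the cells. Integration by parts on the cells gives
\[
\int h\,\A v\,dm=\sum_x\Big(v(x)(\K h)(x)-\eta(x)\sum_{\nu\ \mathrm{open}}\frac{\partial_\nu v(x)}{S'_\nu(x)}\Big).
\]
For a gate $x$ with direction $\nu$ write $\omega_x=q(\nu)/S'_\nu(x)$. The node conditions on $v$ yield
\begin{equation}\label{green}
\lambda\int h\,dm=\int ch\,dm+\sum_{x\ \mathrm{gate}}\eta(x)\omega_x .
\end{equation}

\emph{Step 2: the variation of $h$.} For a function $f$ of bounded variation on $G_0$ define
\[
\mathcal B(f)=\sum_e\int_{e\cap G_0}\frac{q_u\,(df)^++q_d\,(df)^-}{S'} .
\]
Here jumps between the value at a point and a one-sided limit are counted, also at vertices and cut ends. The functional $\mathcal B$ is sublinear and is unchanged when a constant is added to $f$.

For a gate $x$ with direction $\nu$, detach the cell in direction $\nu$ from $x$ and call its new end $x^+$. On the resulting network let $\phi_x$ be the harmonic function with $\phi_x(x)=0$ and $\phi_x(x^+)=1$. That is, $\phi_x$ is continuous, is affine in $S$ on the cells, and satisfies $\K\phi_x=0$ at all other nodes. The values of $\K\phi_x$ at all nodes sum to zero. Hence $\K\phi_x=0$ also holds at $x$ once $x^+$ is glued back.

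The function $h-\sum_x\eta(x)\phi_x$, with the sum over gates, is then continuous and harmonic on $G_0$. It is therefore constant, and
\[
\mathcal B(h)\le\sum_{x\ \mathrm{gate}}\eta(x)\mathcal B(\phi_x).
\]

If detaching the cell disconnects $G_0$, as it always does in a tree, then $\phi_x$ is an indicator function and $\mathcal B(\phi_x)=\omega_x$. Otherwise let $t\in(0,1)$ differ from the nodal values of $\phi_x$. By the maximum principle, every component of $\{\phi_x>t\}$ contains $x^+$ and every component of $\{\phi_x<t\}$ contains $x$. So both sets are connected. Note also that $\phi_x$ is constant on the truncated unbounded edges. It follows that the points where $\phi_x=t$, together with the gate moved slightly into its cell, form a minimal cut of $G$.

Thus almost every level in $(0,1)$ is crossed at most $\beta-1$ times, apart from the jump at the gate. Each crossing has weight at most $\varrho\,\omega_x$. In all cases $\mathcal B(\phi_x)\le\gamma\omega_x$. Since $c\ge0$ and $\gamma\ge1$, \eqref{green} gives
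\begin{equation}\label{hb}
\int ch\,dm+\mathcal B(h)\le\gamma\lambda\int h\,dm .
\end{equation}

\emph{Step 3: level sets.} For $t>0$ the set $\{h>t\}$ is open, avoids the cut ends and has finitely many components. Each component is a region, and $\mathcal B(1_{\{h>t\}})$ is the sum of $B(R)$ over the components $R$. By the coarea formula on each edge, \eqref{hb} reads
\[
\int_0^\infty\sum_{R\text{ component of }\{h>t\}}\big(C(R)-\gamma\lambda\big)\,m(R)\,dt\le0 .
\]
Since $h\not\equiv0$, this proves \eqref{claim}.

Apply \eqref{claim} to the sequence $\lambda_n\to\lambda^*$ from the proof of Theorem \ref{main}. We obtain regions $R_n\subset G_0$ with $C(R_n)\le\gamma\lambda_n$, and (B) follows.

Now let $G$ be a tree. Along a subsequence the $R_n$ contain the same vertices, have barriers of the same kinds on the same edges, and these barriers converge. The numbers $m(R_n)$ are bounded away from zero, since $C(R_n)$ is bounded and $B(R_n)$ is bounded away from zero unless $R_n=G$.

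If the $R_n$ contain no vertex, let $R^*$ be the open interval between the two limiting barriers. Otherwise let $R^*$ consist of their vertices, the edges joining two of these vertices, and, on each other incident edge, the points strictly between the vertex and the limiting barrier. In both cases $R^*$ is a region, and $C(R^*)=\lim C(R_n)=\lambda^*$.

The quantity $\int_R(c-\lambda^*)dm+B(R)$ is nonnegative for all regions and vanishes for optimal ones. As a function of one upper barrier $b$ it equals $P_1(b)$ plus a constant. As a function of one lower barrier $a$ it equals $-P_2(a)$ plus a constant. So an interior upper barrier of an optimal region is a local minimum of $P_1$, and an interior lower barrier is a local maximum of $P_2$. This gives \eqref{foc}. Under (i) each edge has at most one interior point of each kind, which proves the last assertions of (A).
\end{proof}

On a tree the stochastic problem thus reduces to minimizing the explicit function \eqref{C} over finitely many barrier positions. Unimodality serves only to limit the number of candidates.

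\section{Explicit Illustrations}

In both examples $\mu\equiv0$, $\sigma^2\equiv2$ and $S'\equiv1$, so that $\A=d^2/dx^2$ and $m$ is length.

\subsection{Example A: Brownian Motion on a Star}

Join $n\ge2$ half-lines at the origin. Let all prices equal $q$, and let $c(x)=k_ix$ on the $i$th ray, where $0<k_1\le\dots\le k_n$. Conditions (i) and (ii) hold.

Fix $\lambda>0$ and consider $\int_R(c-\lambda)dm+B(R)$. Among regions containing the origin it is minimized by the barriers $b_i=\lambda/k_i$, and the minimum is $nq-\frac12\lambda^2\sum_i1/k_i$. Among the other regions it is minimized by the interval $(0,\lambda/k_1)$ of the first ray, and the minimum is $2q-\lambda^2/(2k_1)$. Let $H=n/\sum_i(1/k_i)$ be the harmonic mean of the slopes. Theorem \ref{tree} gives
\[
\lambda^*=\sqrt{2q\min(H,2k_1)} .
\]
For $n=2$ we always have $H<2k_1$, and the formula agrees with the driftless example in \cite[Section 3.1]{Al}. For $n\ge3$ it can happen that $H>2k_1$. It is then optimal to keep the state on the cheapest ray. For the slopes $(1,4,4)$ we have $H=2k_1$, and both regions are optimal. So uniqueness of the optimal region, which holds on the line under (i) and (ii), can fail on a tree.

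\subsection{Example B: Brownian Motion on a Ring}

Join the two ends of $[0,L]$. Let $c(x)=x$, let both prices equal $1$, and suppose that $2\sqrt3<L<16/3$. Condition (i) holds and (ii) is void.

The whole ring has cost $L/2$. Any other region of length $l$ has two barriers and costs at least $l/2+2/l$, with equality for the interval $(0,l)$. Hence $\bar\lambda=\min(L/2,2)$.

Put $\lambda=(3L/2)^{1/3}$. The restrictions on $L$ mean that $2\lambda<L$ and $\lambda<2$. Define
\[
v'(x)=\begin{cases}-1+\lambda x-x^2/2,&0\le x\le2\lambda,\\-1,&2\lambda\le x\le L.\end{cases}
\]
Then $\int_0^Lv'dx=-L+\frac23\lambda^3=0$, so $v$ is continuous on the ring. Also $-1\le v'\le-1+\lambda^2/2<1$. We have $v''+c=\lambda$ on $(0,2\lambda)$ and $v''+c>\lambda$ on $(2\lambda,L)$, and $\K v=0$ at the junction. Lemmas \ref{cost} and \ref{ver} give
\[
\lambda^*=(3L/2)^{1/3}<\bar\lambda .
\]
An optimal policy reflects the state upwards at $0$. Whenever the state reaches $2\lambda^*$, the policy moves it forwards through the expensive arc to $L$, which is again the point $0$. The state thus circulates forever and is never pushed downwards. For $L=4$ the optimal cost is $6^{1/3}\approx1.817$, while the best region costs $2$.

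\section{Reflection in a Single Region in the Presence of Cycles}

We now show that the outcome of Example B can occur on every network with a cycle. Combined with Theorem \ref{tree}(A), this characterizes trees as the networks on which reflection in a region is optimal for all running costs satisfying (ii).

\begin{theorem}\label{cycle}
Suppose that $G$ contains a cycle, and fix the diffusion and the prices. There is a running cost satisfying (ii) for which $\lambda^*<\bar\lambda$.
\end{theorem}

\begin{proof}
Parametrize the unbounded edges by $[0,\infty)$, and let $G_1$ be the network obtained by cutting them at $2$. Choose $\kappa>0$ such that $q(\nu)/S'_\nu\ge6\kappa$ throughout $G_1$. Fix a cycle $Z$, an edge $e$ of $Z$ and an interior point $x_0$ of $e$. Orient $Z$ by the increasing direction of $e$.

We define a continuous function $v$ which vanishes near the vertices and on all bounded edges except $e$. On each unbounded edge let $v$ be smooth, with $0\le v'\le q_d$ and $v'=q_d$ on $[1,\infty)$. On $e$ let $v$ be $C^2$ away from $x_0$, with
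\[
-q_u-2\kappa S'\le v'\le q_d/2 .
\]
Require also that $v'/S'$ equal $-q_u/S'(x_0)$ just to the right of $x_0$, and $-q_u/S'(x_0)-\kappa$ just to the left. These requirements are compatible with $\int_ev'dx=0$, since the negative part of $v'$ can be confined to an arbitrarily short interval. Near $x_0$ we have $\A v=0$, so $\A v$ extends continuously to $e$.

Let $p\ge0$ be continuous and vanish on the bounded edges. On each unbounded edge require $p=0$ on $[0,1]$, $p\ge\max(1,q_d\mu)$ on $[2,\infty)$, and $p(x)\to\infty$. Put
\[
c=\lambda-\A v+p,
\]
with $\lambda$ so large that $c\ge0$. Beyond $1$ on an unbounded edge we have $\pi_1=\lambda+p$, so (ii) holds. Place an upward gate at $x_0$ and a downward gate at $1$ on each unbounded edge. By Lemma \ref{cost}(A) this policy costs $\lambda$, and so $\lambda^*\le\lambda$.

For a region $R$, integration of $\A v$ gives
\begin{align}
(C(R)-\lambda)m(R)={}&\int_Rp\,dm+\kappa1_{\{x_0\in\operatorname{int}R\}}\nonumber\\
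&+\sum_a\frac{q_u+v'(a+)}{S'(a)}+\sum_b\frac{q_d-v'(b-)}{S'(b)}.\label{slack}
\end{align}
The only term that can be negative comes from a lower barrier on $e$. There is at most one such barrier, and its term is at least $-2\kappa$. If $R$ misses $G_1$, then $C(R)\ge\lambda+1$. If $R$ meets $G_1$, there are three cases.
\begin{itemize}
\item If $R$ contains $Z$, there is no barrier on $e$, and the term $\kappa$ is present.
\item If $R$ meets $Z$ without containing it, we leave $R$ somewhere when going around $Z$. This gives an upper barrier on $e$ or a barrier on another edge of $Z$. Its term is at least $3\kappa$.
\item If $R$ misses $Z$, follow a simple path in $G_1$ from a point of $R$ until it first meets $Z$. It leaves $R$ at a barrier on a bounded edge other than $e$, or at a lower barrier on an unbounded edge. Again the term is at least $3\kappa$.
\end{itemize}
In each case \eqref{slack} is at least $\kappa+m(R\setminus G_1)$. Consequently
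\[
\bar\lambda\ge\lambda+\min\big(1,\kappa/m(G_1)\big)>\lambda^*.\qedhere
\]
\end{proof}

The next result shows that the factor $\beta$ in Theorem \ref{tree}(B) cannot be lowered for any compact graph.

\begin{theorem}\label{sharp}
Fix the underlying graph of a compact network. Let $\mu\equiv0$ and $S'\equiv1$, and let all prices equal $q$. The supremum of $\bar\lambda/\lambda^*$ over edge lengths, volatilities and running costs with $\lambda^*>0$ equals $\beta$.
\end{theorem}

\begin{proof}
By Theorem \ref{tree} it suffices to prove the lower bound when $\beta\ge2$. Take a minimal cut of size $\beta$ and surround its points by disjoint short segments inside the edges. The rest of the network consists of two connected pieces $G_+$ and $G_-$. Orient the $i$th segment from $G_+$ to $G_-$ and divide it into consecutive intervals $Y_i,M_i,Z_i$. Choose the lengths so that $M_2,\dots,M_\beta$ have length $1$ and everything else has total length $\varepsilon<1/\beta$.

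Let $u$ be a $C^1$ function which vanishes off the segments, increases from $0$ to $q$ on each $Y_i$, equals $q$ on $M_i$, and decreases to $0$ on $Z_i$. Define the volatility and the running cost by
\[
m'=2/\sigma^2=(u')^++\varepsilon,\qquad c\,m'=(u')^-+\varepsilon .
\]
For every region, $\int_R(1-c)dm=\int_Ru'dx\le B(R)$. Indeed, each interval in which $R$ meets a segment contributes at most $q$, and it contributes a positive amount only if its forward end is a barrier. Hence $\bar\lambda\ge1$.

Now put a single gate $x$ inside $M_1$, pointing towards $G_+$, and use unblocked passage at the vertices. The gate can be reached from every node, so the associated finite Markov chain has one recurrent class. Its Poisson equation, which is \eqref{mdp} with one rule at each node, therefore has a solution $(\lambda,v)$. By Lemma \ref{cost}(A) the policy costs $\lambda$. The function $\phi=\phi_x$ from the proof of Theorem \ref{tree} has all the properties of $h$ used in \eqref{green}, with $\eta(x)=1$. Thus
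\[
\lambda^*\le\lambda=\frac{\int c\phi\,dm+q}{\int\phi\,dm}.
\]

Compare $\phi$ with the function that is $1$ on the side of $G_+$, $0$ on the side of $G_-$, and affine on $M_2,\dots,M_\beta$. Dirichlet's principle gives $\int(\phi')^2dx\le\beta-1$. Every point of $Y_i$ is joined to $x^+$, and every point of $Z_i$ to $x$, by a path of length at most $\varepsilon$. By the Cauchy--Schwarz inequality, $\phi\ge1-\sqrt{\beta\varepsilon}$ on the $Y_i$ and $\phi\le\sqrt{\beta\varepsilon}$ on the $Z_i$. Since $0\le\phi\le1$ and the total length is at most $\beta$,
\[
\lambda^*\le\frac{\beta q\sqrt{\beta\varepsilon}+\beta\varepsilon+q}{\beta q\,(1-\sqrt{\beta\varepsilon})}\longrightarrow\frac1\beta\qquad(\varepsilon\downarrow0).
\]
By \eqref{bound}, $\lambda^*\ge\bar\lambda/\beta>0$. It follows that $\bar\lambda/\lambda^*\to\beta$.
\end{proof}

In this construction a region must be defended at $\beta$ exits. A single gate has almost the same effect, since the state returns through the gate after leaving by any other exit.

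\section{Conclusions}

We extended the theory of optimal stationary reflection from the line to reversible diffusions on finite networks. Under the conditions of \cite{Al} on each edge, a policy determined by finitely many points is optimal, and its reflection points inside edges obey the one-dimensional first order conditions. Under the growth condition alone, confinement to a region is optimal for all running costs precisely on trees. In the driftless case with equal branching probabilities and prices, the worst loss from confinement on a compact graph is the size of its largest minimal cut.

Two questions remain open here. On networks with cycles we obtained an exactly optimal policy only when $\pi_1$ and $\pi_2$ take the value $\lambda^*$ finitely often. For other continuous costs we have the value and nearly optimal policies. We also have not determined the best constant in \eqref{bound} when $\varrho>1$.

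\end{document}
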